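# Minimum Description Length Principle in Supervised Learning With Arbitrary Design-Dependent Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Barron and Cover's theory (BC theory) justifies the minimum description length (MDL) principle by bounding the risk of an estimator by the redundancy of a code. In supervised learning, a good code for the labels depends on the observed covariates, and this dependence breaks the proof. Kawakita and Takeuchi identified the obstacle and got around it for lasso with Gaussian covariates and noise. This paper bounds the price of design dependence for every model, every penalty and every covariate distribution. The only requirement is a slightly strengthened Kraft inequality over the labels. The price is the increase in the penalty of the selected hypothesis when a fraction of the covariates is redrawn. The result follows from an exponential inequality whose constant is optimal at every sample size. In total variation, the extra risk is at most the increase per redrawn covariate, and the coefficient one cannot be lowered. The same inequality bounds prediction error without assuming that the model is correct. For model selection by the stochastic complexity of the observed design, doubling the penalty removes the extra term for every covariate distribution. Dependent covariates and lasso with non-Gaussian covariates and noise are also treated.**

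***Index Terms*— MDL principle, supervised learning, random design, penalized likelihood, stochastic complexity, risk bound, regret bound.**

## I. Introduction

Barron and Cover's theory (BC theory) [1] turns the MDL principle into the inequality

$$\text{statistical risk}\le\text{redundancy}. \tag{1}$$

In supervised learning, the encoder and the decoder share the covariates $x^n$, and only the labels $y^n$ are described. The codes used in practice adapt to $x^n$. Lasso normalizes the columns of the design matrix. The evidence of a Gaussian process contains the determinant of a kernel matrix. The normalized maximum likelihood (NML) code has a normalizer that depends on the whole design.

Kawakita and Takeuchi [2] observed that the proof of (1) fails for such codes when the risk is measured at new covariates. The proof survives if the description of the parameter does not depend on $x^n$; we call this the independence condition. Their remedy is to show that, on a typical set of designs, the penalty dominates a quantized code that satisfies this condition. They carried this out for lasso with Gaussian covariates and Gaussian noise, and left other covariates, noise distributions, penalties and learning methods open.

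We address the question behind that list. What does a short description of $y^n$ given $x^n$ imply about prediction, if nothing is assumed about how the code depends on $x^n$? The answer has the form

$$\text{statistical risk}\le\text{redundancy}+\text{increase of the penalty under resampling}. \tag{2}$$

To obtain the last term, keep the selected hypothesis fixed, redraw each covariate with probability $\tau$, and recompute its penalty. Our results are as follows.

1) We prove a resampling inequality (Theorem 1) that replaces the union bound of BC theory. It allows an uncountable model and an arbitrary design-dependent penalty. Its constant is optimal for every $n$ (Theorem 2).
2) We derive (2) in expectation and with exponential tails (Theorem 3). The loss is a clipped Rényi divergence, and clipping is unavoidable. In total variation, design dependence costs at most the increase of the penalty per redrawn covariate, with the sharp coefficient one.
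3) We obtain an Occam-type bound on prediction error that needs no relation between the model and the source (Theorem 4).
4) For NML and luckiness NML codes computed on the observed design, doubling the penalty removes the last term of (2) (Theorem 6). No assumption on the covariate distribution is needed.

### A. Comparison With Earlier Results

Table I summarizes how earlier work treats design dependence.

TABLE I. Treatment of design dependence

| literature | permitted dependence | requirement on the code |
|---|---|---|
| Yamanishi [5] | none | summable weights on parameters |
| Kawakita and Takeuchi [2] | dominates a design-independent code on a typical set | quantization, verified case by case |
| [11], [12], [13] | symmetric in training and test covariates | a prior on hypotheses |
| [15], [16] | small worst-case sensitivity to one sample | a prior on hypotheses |
| this paper | arbitrary | Kraft's inequality over labels |

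The Rényi form of (1) is due to Li [21] and Zhang [6]. Barron *et al.* [3] and Chatterjee and Barron [4] extended it to continuous penalties in density estimation and fixed design. There, as in [2], the codelength interpretation and the risk bound are separate properties, each verified by quantization.

Grünwald and Mehta [7] bound excess risk by a generalized Shtarkov integral, which may involve a data-dependent luckiness function. That integral is built from densities tilted by the unknown source. We use the integral of the model itself, at the observed design.

The use of unobserved covariates to control a data-dependent complexity goes back to Vapnik and Chervonenkis [17]. It also underlies luckiness [14], exchangeable priors [11], PAC-MDL bounds [12] and transductive priors [13]. Private or insensitive priors [15], [16] pay for a worst-case sensitivity, whereas we pay for an average sensitivity at the selected hypothesis. For deterministic classifiers, bounds in terms of the observed number of dichotomies are known [18]. Theorem 6 extends this type of bound to all conditional models.

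Our proof replaces one coordinate at a time, as in the proof of the contraction principle [19]. Mourtada [20] proved a contraction property for the Shtarkov integral of Gaussian location models.

### B. Organization of the Paper

Section II defines the estimators. Section III explains why BC theory needs the independence condition. Section IV states the results, Section V proves them, and Section VI concludes.

## II. MDL Estimators in Supervised Learning

Unless stated otherwise, the pairs $(x_i,y_i)\in\mathscr X\times\mathscr Y$, $i=1,\dots,n$, are i.i.d. The covariate has law $q_*$. The label has conditional density $p_*(y|x)$ with respect to a $\sigma$-finite measure, written $dy$. A model is a family of conditional densities $\{p_\theta:\theta\in\Theta\}$, which need not contain $p_*$. We write $p_\theta(y^n|x^n)=\prod_ip_\theta(y_i|x_i)$.

All spaces are standard Borel and all given functions are Borel. Suprema over $\theta$ are then universally measurable, which suffices below. We put $0\cdot\infty=0$.

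Given a penalty $L(\theta|x^n)\in[0,\infty]$, let

$$\hat\theta\in\arg\min_{\theta\in\Theta}\{-\log p_\theta(y^n|x^n)+L(\theta|x^n)\}$$

be a measurable minimizer, and assume that the minimum is finite. Its *regret* is

$$R:=\log\frac{p_*(y^n|x^n)}{p_{\hat\theta}(y^n|x^n)}+L(\hat\theta|x^n),$$

and its *redundancy* is $ER$.

*Definition 1 (Kraft Validity):* For a function $\ell(\theta|x^n)\in(-\infty,\infty]$, let

$$S_\ell(x^n):=\int\sup_{\theta\in\Theta}p_\theta(y^n|x^n)e^{-\ell(\theta|x^n)}\,dy^n .$$

We say that $\ell$ is Kraft valid if $S_\ell(x^n)\le1$ for every $x^n$.

Kraft validity says that the minimized penalized likelihood is a codelength for $y^n$ given $x^n$. This is Condition 1 of [2], and it is implied by codelength validity as defined in [2], [4]. It forces $\ell\ge0$.

Fix $\beta\in(0,1)$, and put $\lambda:=1-\beta$ and $\kappa:=\min\{\beta,\lambda\}$. The conditional Rényi divergence used in [2] is

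$$d_\lambda(\theta):=-\frac1\beta\log E_{q_*}\int p_*(y|x)^\lambda p_\theta(y|x)^\beta dy .$$

For densities $p,q$ on $\mathscr Y$, let $\mathrm{TV}(p,q):=\frac12\int|p-q|$ and $H^2(p,q):=\int(\sqrt p-\sqrt q)^2$. We write $\mathrm{TV}(\theta)$ and $H^2(\theta)$ for their $q_*$-averages with $p=p_*(\cdot|x)$ and $q=p_\theta(\cdot|x)$.

## III. Barron and Cover's Theory and the Independence Condition

Suppose that $\Theta$ is countable, $L$ does not depend on $x^n$, and $\sum_\theta e^{-\beta L(\theta)}\le1$. BC theory rests on the inequality

$$E\sup_\theta\Big(\frac{p_\theta(y^n|x^n)}{p_*(y^n|x^n)}\Big)^\beta e^{\beta nd_\lambda(\theta)-\beta L(\theta)}\le1. \tag{3}$$

To prove it, one bounds the supremum by a sum and takes $e^{-\beta L(\theta)}$ out of the expectation. The first step fails for continuous penalties, and the second fails for design-dependent ones. In the latter case the conclusion can fail too.

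*Example 1:* Let $q_*$ be atomless, let $p_*(\cdot|x)$ be uniform on $[0,1]$, and fix $c\in(0,1)$. Take $\Theta=\mathscr X^n$. Let $p_\theta(\cdot|x)$ be uniform on $[0,1]$ if $x$ is an entry of $\theta$, and uniform on $[0,c]$ otherwise. Put

$$\ell(\theta|x^n):=\#\{i:x_i\text{ is not an entry of }\theta\}\cdot\log(1/c).$$

Then $p_\theta(y^n|x^n)e^{-\ell(\theta|x^n)}\le p_*(y^n|x^n)$, with equality at $\theta=x^n$. Hence $\ell$ is Kraft valid. For $L=\ell/\beta$, every minimizer has $\ell(\hat\theta|x^n)=0$ and $R=0$. Nevertheless $\mathrm{TV}(\hat\theta)=1-c$.

This code compresses perfectly by memorizing the design. Theorem 2 will show that codes of this kind are the worst case.

## IV. Main Results

### A. The Resampling Inequality

Fix $\tau\in(0,1/2]$ and put $\gamma:=1-\tau$.

*Definition 2 (Resampled Penalty):* Let $u^n$ be an independent copy of $x^n$. Let $J$ be an independent random set that contains each index independently with probability $\tau$. Put $z_i:=u_i$ for $i\in J$ and $z_i:=x_i$ otherwise. Define

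$$\ell^\circ_\tau(\theta|x^n):=-\log E_{u^n}\exp\{-E_J\,\ell(\theta|z^n)\}.$$

If $\ell\ge0$, define also

$$\ell_\tau(\theta|x^n):=E_{u^n}E_J\,\ell(\theta|z^n),\qquad \Gamma_\tau(\theta|x^n):=\frac{\ell_\tau(\theta|x^n)-\ell(\theta|x^n)}{\tau n},$$

the latter wherever $\ell$ is finite. We call $\Gamma_\tau$ the resampling cost.

Jensen's inequality gives $\ell^\circ_\tau\le\ell_\tau$. The cost $\Gamma_\tau$ is the mean increase of the penalty per redrawn covariate. It involves no labels, and it vanishes under the independence condition.

*Definition 3 (Score):* A score assigns a number $F(x,y,g)\in[0,\infty]$ to each pair $(x,y)$ and each density $g$ on $\mathscr Y$, in such a way that

$$0<c\le1\ \text{ and }\ cq\le g\text{ pointwise}\quad\Longrightarrow\quad c^\gamma F(x,y,q)\le F(x,y,g). \tag{4}$$

We also require $F(x,y,g(\cdot|x))$ to be jointly measurable in $(x,y)$ and in any parameter on which $g$ depends measurably.

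The factor $(g(y)/p_*(y|x))^\beta$ in (3) is a score when $\beta\le\gamma$.

*Definition 4 (Admissible Triple):* Let $r$ be a conditional density. A triple $(W,g,c)$ is admissible for $r$ if $W:\mathscr X\to[0,\infty)$ has $E_{q_*}W=1$, $g$ is a conditional density, and $c:\mathscr X\to[0,1]$ satisfies $c(x)r(y|x)\le g(y|x)$ for all $x,y$. Its value is

$$V:=E\big[W(x)^\gamma F(x,y,g(\cdot|x))\big]\cdot E\big[(W(x)c(x))^\tau\big].$$

The value involves a single observation and does not involve the penalty. The triple $(1,r,1)$ gives the normalizer of an ordinary Chernoff bound for $r$.

*Theorem 1 (Resampling Inequality):* Let $F$ be a score. Let $K:\Theta\to(0,\infty)$ be such that $K(\theta)$ is at least the value of every triple admissible for $p_\theta$. Put

$$\Pi_\theta:=K(\theta)^{-n}\prod_{i=1}^nF(x_i,y_i,p_\theta(\cdot|x_i)).$$

Then, for every function $\ell$ with values in $(-\infty,\infty]$,

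$$E\sup_{\theta\in\Theta}\Pi_\theta\,e^{-\ell^\circ_\tau(\theta|x^n)}\le E\,S_\ell(x^n). \tag{5}$$

In particular, $E\sup_\theta\Pi_\theta e^{-\ell_\tau(\theta|x^n)}\le1$ if $\ell$ is Kraft valid.

*Theorem 2 (Optimality):* Let $q_*$ be atomless, and let $(W,g,c)$ be admissible for $r$ with value $V\in(0,\infty)$. For every $n$, there are a model and a function $\ell$ with the following properties:

- each $p_\theta(\cdot|x)$ equals $r(\cdot|x)$ for almost every $x$;
- $S_\ell(x^n)=\prod_iW(x_i)$;
- both sides of (5) equal one when $K\equiv V$.

Thus the supremum of the admissible values is the smallest constant that works for all models and is unaffected by null sets of covariates.

### B. Risk and Regret Bounds

Let $0<\tau\le\kappa$. For densities $p,q$ on $\mathscr Y$, put

$$h(p,q):=\inf_g\Big\{1-\int p^\lambda g^\beta+\tau\,\mathrm{TV}(g,q)\Big\},$$

where $g$ ranges over all densities. A countable $L^1$-dense set of densities gives the same infimum, so $h$ is measurable. Taking $g=p$ shows that $0\le h\le\tau\,\mathrm{TV}(p,q)$. The *clipped Rényi divergence* is

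$$d_{\lambda,\tau}(\theta):=\frac1\beta E_{q_*}\Big[h-\frac{h^2}{4\tau}\Big],\qquad h=h(p_*(\cdot|x),p_\theta(\cdot|x)).$$

It always controls the Hellinger distance, and it is close to $d_\lambda$ for accurate hypotheses.

*Lemma 1:* We have

$$\frac{\tau}{4\beta}H^2(\theta)\le d_{\lambda,\tau}(\theta)\le d_\lambda(\theta), \tag{6}$$

$$h(p,q)\ge\int_{\{e^{-\tau}p\le q\le e^\tau p\}}(\lambda p+\beta q-p^\lambda q^\beta). \tag{7}$$

If $e^{-\tau}p_*\le p_\theta\le e^\tau p_*$, then $d_{\lambda,\tau}(\theta)\ge(1-\tau)d_\lambda(\theta)$.

*Theorem 3 (Risk and Regret Bounds):* Let $0<\tau\le\kappa$, and let $\ell$ be Kraft valid. Then

$$E\sup_\theta\Big(\frac{p_\theta(y^n|x^n)}{p_*(y^n|x^n)}\Big)^\beta e^{\beta nd_{\lambda,\tau}(\theta)-\ell_\tau(\theta|x^n)}\le1. \tag{8}$$

Suppose further that $\beta L\ge\ell$, and write $\Gamma:=\Gamma_\tau(\hat\theta|x^n)$. If $R$ and $\Gamma$ are integrable, then

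$$E\,d_{\lambda,\tau}(\hat\theta)\le\frac{ER}{n}+\frac\tau\beta E\Gamma, \tag{9}$$

$$E\,\mathrm{TV}(\hat\theta)\le E\Gamma+\frac{2\tau}{\kappa}+\frac{\beta\,ER}{\tau n}. \tag{10}$$

Without any integrability assumption, each of (9) and (10) holds with probability at least $1-\delta$ when the expectations are removed and $R$ is replaced by $R+\beta^{-1}\log(1/\delta)$.

The basic case is $\ell=\beta L$. Allowing $\ell\le\beta L$ also covers two-stage codes, for which $L$ is infinite off a design-dependent grid.

*Remark 1:* If $\tau=\sqrt{\kappa\beta ER/(2n)}$ lies in $(0,\kappa]$, then (10) becomes

$$E\,\mathrm{TV}(\hat\theta)\le E\Gamma+\sqrt{\frac{8\beta}{\kappa}\cdot\frac{ER}{n}} .$$

The second term has the order that BC theory gives under the independence condition. Design dependence therefore leaves this rate unchanged as long as $E\Gamma=O(\sqrt{ER/n})$. For comparison, a penalty of size $ER$ spread evenly over the sample has only $ER/n$ per covariate.

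*Remark 2:* In Example 1 we have $R=0$, $\Gamma=\log(1/c)$ for every $\tau$, and $\mathrm{TV}(\hat\theta)=1-e^{-\Gamma}$. Letting $\tau\to0$ and then $c\to1$ shows that the coefficient of $E\Gamma$ in (10) cannot be lowered.

*Remark 3:* The divergence $d_{\lambda,\tau}$ in (8) cannot be replaced by $d_\lambda$. For the likelihood score and any $r$, the triple $(1,(p_*+r)/2,1/2)$ has value at least $2^{-\beta-\tau}$, while the Rényi divergence of $r$ can be arbitrarily large. Theorem 2 turns this triple into a Kraft valid counterexample.

*Remark 4:* If $q_*$ is known, we can use the penalty $\ell_\tau/\beta$. Since $E\ell_\tau(\theta|x^n)=E\ell(\theta|x^n)$ for each fixed $\theta$, (8) and Jensen's inequality give

$$E\,d_{\lambda,\tau}(\hat\theta)\le\inf_\theta\Big\{E\log\frac{p_*(y|x)}{p_\theta(y|x)}+\frac{E\ell(\theta|x^n)}{\beta n}\Big\}.$$

Thus every design-dependent penalty can be repaired without increasing its index of resolvability.

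Other scores give bounds of a different kind. Let $\rho(x,y,y')\in[0,1]$ be the loss of predicting $y'$ when the label is $y$. Put $\rho(x,y,g):=\int\rho(x,y,y')g(y')dy'$. Let $\mathrm{err}(\theta)$ and $\widehat{\mathrm{err}}(\theta)$ be the expectation and the training average of $\rho(x,y,p_\theta(\cdot|x))$.

*Theorem 4 (Prediction Error):* Let $\ell$ be Kraft valid and $0<\eta\le1/2$. With probability at least $1-\delta$, for all $\theta$ simultaneously,

$$\Big(1-\frac{3\eta}4\Big)\mathrm{err}(\theta)\le\widehat{\mathrm{err}}(\theta)+\frac{\ell_{1/2}(\theta|x^n)+\log(1/\delta)}{\eta n}. \tag{11}$$

The usual Chernoff and union bound argument gives (11) with $1/2$ in place of $3/4$, but it requires a design-independent prefix code for $\theta$. Here $\theta$ need not be encoded at all.

The framework of [2] allows the covariates to be a stochastic process. For dependent covariates, resampling becomes one sweep of a lazy Gibbs sampler.

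*Corollary 5 (Dependent Covariates):* Let the labels be conditionally independent given $x^n$, with densities $p_*(\cdot|x_i)$. Write $x_{-i}$ for all covariates other than $x_i$. Suppose that there are a number $\alpha>0$ and a probability measure $q_0$ such that each conditional law of $x_i$ given $x_{-i}$ is at least $\alpha q_0$. Put

$$T_i\ell:=\gamma\ell+\tau E[\ell\,|\,x_{-i}],\qquad\ell_\tau:=T_n\cdots T_1\ell .$$

Then, under the other hypotheses of Theorem 3, (8) and (9) hold with $d_{\lambda,\tau}$ replaced by $\alpha d_{\lambda,\tau}$, computed under $q_0$.

### C. Application to Stochastic Complexity

We now consider the standard form of MDL model selection [8], [9], [10]. Let $\Theta$ be the disjoint union of countably many nonempty models $\Theta_k$. Let $v:\Theta\to\mathbb R$ be a luckiness penalty, and let $\sum_ke^{-r_k}\le1$. None of these depends on the design. Put

$$C_k(x^n):=\log\int\sup_{\theta\in\Theta_k}p_\theta(y^n|x^n)e^{-v(\theta)}dy^n,$$

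$$\ell(\theta|x^n):=v(\theta)+C_k(x^n)+r_k\qquad(\theta\in\Theta_k). \tag{12}$$

This penalty is Kraft valid, and $v=0$ gives NML. We assume that $C_k$ and its analogue with $2v$ are Borel. This holds for countable models, and for separable ones on which $v$ and $p_\theta(y|x)$ are continuous in $\theta$.

*Theorem 6:* Let $\ell$ be given by (12), and let $q_*$ be arbitrary. With $\Pi_\theta$ as in Theorem 1,

$$E\sup_{\theta\in\Theta}\Pi_\theta^{1/2}\,e^{-\ell(\theta|x^n)}\le1. \tag{13}$$

Consequently, the following statements hold.

(i) If $L=2\ell/\beta$ and $0<\tau\le\kappa$, then $E\,d_{\lambda,\tau}(\hat\theta)\le ER/n$. Moreover, with probability at least $1-\delta$,

$$d_{\lambda,\tau}(\hat\theta)\le\frac Rn+\frac{2\log(1/\delta)}{\beta n}.$$

(ii) If $L=\mu\ell$ with $1<\mu\le4$, then $E\,H^2(\hat\theta)\le12\,ER/((\mu-1)n)$.

(iii) The bound (11) holds with the numerator of its last term replaced by $2\ell(\theta|x^n)+2\log(1/\delta)$.

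No typical set, moment condition or resampling cost appears. The bound in (iii) depends only on the training data.

For example, let the model have Gaussian noise of variance $\sigma^2$. Let $\Theta_k$ be a separable reproducing kernel Hilbert space with kernel matrix $G_k$, and let $v(\theta)=\|\theta\|^2/2$. A Gaussian integral gives $C_k=\frac12\log\det(I+G_k/\sigma^2)$. With $\mu=1$, the estimator is kernel ridge regression with the kernel chosen by marginal likelihood and prior weights $e^{-r_k}$. Part (ii) covers this procedure once its penalty is inflated by a factor slightly above one, even for unbounded kernels and heavy-tailed covariates.

### D. Application to Lasso

Let $x\in\mathbb R^m$ and $p_\theta(y|x)=p(y|x^T\theta)$. Assume that $s\mapsto-\log p(y|s)$ is finite and twice differentiable, with second derivative at most $M>0$. This includes Gaussian noise ($M=\sigma^{-2}$), Student noise and logistic regression ($M=1/4$). As in [2], put $w_j^2:=\frac1n\sum_ix_{ij}^2$ and $\|\theta\|_{w,1}:=\sum_jw_j|\theta_j|$.

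*Corollary 7:* Suppose that $Ex_{1j}^4\le B\,(Ex_{1j}^2)^2<\infty$ for all $j$. Let $0<\tau\le\kappa$, and let $L=\mu_1\|\theta\|_{w,1}+\mu_2$ with

$$\mu_1\ge\frac{\sqrt{2(1+\tau)Mn\log4m}}\beta,\qquad\mu_2\ge\frac{\log2}\beta .$$

Then, with probability at least $1-\delta-me^{-n/(8B)}$,

$$d_{\lambda,\tau}(\hat\theta)\le\frac Rn+\frac{\log(1/\delta)}{\beta n}.$$

In the Gaussian case, [2] bounds the unclipped divergence, and its penalty level can be smaller by a factor of at most $\sqrt{(1+\tau)/\beta}$. In exchange, Corollary 7 needs neither Gaussianity nor a correct model.

## V. Proofs of Theorems, Lemmas and Corollaries

### A. Proof of Theorem 1

We begin with one observation.

*Lemma 2:* For any Borel weights $w_\theta(x)\in[0,\infty]$,

$$E\sup_\theta\frac{F(x,y,p_\theta(\cdot|x))}{K(\theta)}\,w_\theta(x)^\gamma\,E_{q_*}[w_\theta^\tau]\ \le\ E_{q_*}\int\sup_\theta w_\theta(x)p_\theta(y|x)\,dy .$$

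*Proof:* Let $G(x,y)$ be a Borel majorant of $\sup_\theta w_\theta(x)p_\theta(y|x)$ that equals it almost everywhere. Put $W(x):=\int G(x,y)dy$. Then $w_\theta\le W$, and the right side equals $EW$.

The cases $EW=0$ and $EW=\infty$ are immediate. Both sides are homogeneous of degree one in the weights, so we may assume $EW=1$. On the null set where $W=\infty$, we may set $W$ and all weights to zero.

Where $W>0$, put $g:=G/W$ and $c_\theta:=w_\theta/W$. Elsewhere, put $g:=p_*$ and $c_\theta:=0$. Then $(W,g,c_\theta)$ is admissible for $p_\theta$, and $W$ and $g$ do not depend on $\theta$. By (4),

$$w_\theta(x)^\gamma F(x,y,p_\theta(\cdot|x))\le W(x)^\gamma F(x,y,g(\cdot|x)).$$

Hence the left side of the lemma is at most

$$E\big[W^\gamma F(x,y,g(\cdot|x))\big]\cdot\sup_\theta\frac{E[(Wc_\theta)^\tau]}{K(\theta)}\le1. \qquad\square$$

Write $x^{k\leftarrow u}$ for $x^n$ with its $k$th entry replaced by $u$. Define $w^{(0)}_\theta(x^n):=e^{-\ell(\theta|x^n)}$ and

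$$w^{(k)}_\theta(x^n):=w^{(k-1)}_\theta(x^n)^\gamma\,E_{u_k}\big[w^{(k-1)}_\theta(x^{k\leftarrow u_k})^\tau\big]. \tag{14}$$

For $0\le k\le n$, let

$$I_k:=E\int\sup_\theta\Big\{w^{(k)}_\theta(x^n)\prod_{i\le k}\frac{F(x_i,y_i,p_\theta(\cdot|x_i))}{K(\theta)}\prod_{i>k}p_\theta(y_i|x_i)\Big\}\,dy_{k+1}\cdots dy_n,$$

where the expectation is over $x^n$ and $y_1,\dots,y_k$. Then $I_0=ES_\ell$ and $I_n=E\sup_\theta\Pi_\theta w^{(n)}_\theta$.

We claim that $I_k\le I_{k-1}$. Fix all variables except $(x_k,y_k)$. Let $D_\theta$ be the product of the factors with $i\ne k$ in the two products above. It does not depend on $(x_k,y_k)$. Apply Lemma 2 to

$$w_\theta(x):=D_\theta\,w^{(k-1)}_\theta(x^{k\leftarrow x}).$$

Since $\gamma+\tau=1$, we have $w_\theta(x_k)^\gamma E[w_\theta^\tau]=D_\theta w^{(k)}_\theta(x^n)$. Integrating over the fixed variables proves the claim. Hence $I_n\le I_0$.

It remains to show that $w^{(n)}_\theta\ge e^{-\ell^\circ_\tau}$. Fix $\theta$. Let $Q_k(x^n,u^k)$ be the quantity $\exp\{-E_J\ell(\theta|z^n)\}$ when only the indices $1,\dots,k$ can be resampled. Conditioning on whether $k\in J$ gives

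$$Q_k(x^n,u^k)=Q_{k-1}(x^n,u^{k-1})^\gamma\,Q_{k-1}(x^{k\leftarrow u_k},u^{k-1})^\tau .$$

We show by induction that $w^{(k)}_\theta\ge E_{u^k}Q_k$. For $k=0$ this is an equality. By (14), the induction hypothesis and Hölder's inequality,

$$w^{(k)}_\theta(x^n)\ge E_{u_k}\Big[\big(E_{u^{k-1}}Q_{k-1}(x^n,u^{k-1})\big)^\gamma\big(E_{u^{k-1}}Q_{k-1}(x^{k\leftarrow u_k},u^{k-1})\big)^\tau\Big]\ge E_{u^k}Q_k(x^n,u^k).$$

The case $k=n$ completes the proof. $\square$

### B. Proof of Theorem 2

Let $\Theta=\mathscr X^n$. If $x$ is an entry of $\theta$, put $p_\theta(\cdot|x):=g(\cdot|x)$ and $w_\theta(x):=W(x)$. Otherwise put $p_\theta(\cdot|x):=r(\cdot|x)$ and $w_\theta(x):=W(x)c(x)$. Define $e^{-\ell(\theta|x^n)}:=\prod_iw_\theta(x_i)$.

We have $w_\theta p_\theta\le Wg$, with equality at every $x_i$ when $\theta=x^n$. Hence $S_\ell(x^n)=\prod_iW(x_i)$, which has mean one. Since $q_*$ is atomless,

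$$e^{-\ell^\circ_\tau(\theta|x^n)}=\big(E[(Wc)^\tau]\big)^n\prod_iw_\theta(x_i)^\gamma .$$

By (4), the supremum in (5) with $K\equiv V$ is attained at $\theta=x^n$. Its expectation is $V^{-n}(E[(Wc)^\tau])^n(E[W^\gamma F(x,y,g(\cdot|x))])^n=1$. $\square$

### C. A Bound on the Admissible Values

*Lemma 3:* Let $(W,g,c)$ be admissible for $p_\theta$, with value $V$. Suppose that $A(x):=1-E[F(x,y,g(\cdot|x))\,|\,x]\ge0$. Put $t(x):=\mathrm{TV}(g(\cdot|x),p_\theta(\cdot|x))$ and

$$\Psi:=(1-W^\gamma)(1-W^\tau)+W^\gamma A+\tau W^\tau t .$$

Then $V\le e^{-E\Psi}$. Moreover, at each $x$,

$$\Psi\ge\omega-\frac{\gamma\omega^2}{4\tau}\qquad\text{whenever }0\le\omega\le A+\tau t. \tag{15}$$

*Proof:* From $cp_\theta\le g$ we get $t=\int(p_\theta-g)_+\le1-c$. Hence $c^\tau\le1-\tau(1-c)\le1-\tau t$. Applying $\log s\le s-1$ to both factors of $V$ and using $EW=1$, we obtain

$$\log V\le E\big[W^\gamma(1-A)+W^\tau(1-\tau t)-1-W\big]=-E\Psi .$$

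If $W\ge1$, then $\Psi\ge A+\tau t\ge\omega$. If $W<1$, put $a:=1-W^\gamma$. Since $\tau\le\gamma$, we have $W^\tau\ge1-a$ and $1-W^\tau=1-(1-a)^{\tau/\gamma}\ge\tau a/\gamma$. Therefore

$$\Psi\ge\frac\tau\gamma a^2+(1-a)\omega\ge\omega-\frac{\gamma\omega^2}{4\tau}. \qquad\square$$

### D. Proof of Lemma 1

We use the standard inequalities $\mathrm{TV}^2\le H^2\le2\,\mathrm{TV}$, together with

$$1-\int p^\lambda g^\beta\ge\kappa H^2(p,g). \tag{16}$$

To check (16) when $\kappa=\beta$, integrate the arithmetic-geometric mean inequality $p^\lambda g^\beta\le(1-2\beta)p+2\beta\sqrt{pg}$. The case $\kappa=\lambda$ is symmetric.

Since $\tau\le\kappa$, the triangle and Cauchy–Schwarz inequalities give

$$h(p,q)\ge\tau\inf_g\{H^2(p,g)+\tfrac12H^2(g,q)\}\ge\frac\tau3H^2(p,q).$$

Also $h-h^2/(4\tau)\ge3h/4$, because $h\le\tau$. This proves the first inequality in (6). The second follows from $h\le1-\int p^\lambda q^\beta$ and $1-s\le-\log s$.

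For (7), consider the nonnegative convex function $f(s):=\lambda+\beta s-s^\beta$. If $|\log s|\le\tau$, then

$$|f'(s)|\le\beta(e^{\lambda\tau}-1)\le\beta\lambda\tau e^{1/2}\le\tau/2 .$$

On the set in (7), convexity therefore gives

$$\lambda p+\beta g-p^\lambda g^\beta\ge\lambda p+\beta q-p^\lambda q^\beta-\frac\tau2|g-q| .$$

Off that set, the left side is nonnegative. Integrating proves (7).

Finally, let $e^{-\tau}p_*\le p_\theta\le e^\tau p_*$. Then (7) shows that $h=1-\int p_*^\lambda p_\theta^\beta$, and $h\le\tau\,\mathrm{TV}\le\tau^2$. Hence $\beta d_{\lambda,\tau}\ge(1-\tau/4)Eh$, while $\beta d_\lambda=-\log(1-Eh)\le Eh/(1-\tau^2)$. It remains to note that $(1-\tau/4)(1-\tau^2)\ge1-\tau$. $\square$

### E. Proof of Theorem 3

Take $F(x,y,g):=(g(y)/p_*(y|x))^\beta$, with $F:=0$ where $p_*(y|x)=0$. This is a score, because $\tau\le\lambda$ gives $\gamma\ge\beta$. In Lemma 3 we have $A=1-\int p_*^\lambda g^\beta\ge0$, and we may take $\omega=h$. Thus $K(\theta)=e^{-\beta d_{\lambda,\tau}(\theta)}$ is allowed in Theorem 1, which proves (8).

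For total variation, we show that at each $x$,

$$\Psi\ge\tau t_0-\frac{2\tau^2}\kappa,\qquad t_0:=\mathrm{TV}(p_*(\cdot|x),p_\theta(\cdot|x)). \tag{17}$$

Put $t_1:=\mathrm{TV}(p_*(\cdot|x),g(\cdot|x))$. Then $t_0\le t_1+t$, and $A\ge\kappa t_1^2$ by (16). Put $a:=1-W^\gamma$ and $b:=1-W^\tau$.

Suppose first that $W^\gamma<1/7$. Then $W<1/7$, and concavity in $\tau\in[0,1/2]$ gives $b\ge1-7^{-\tau}\ge2(1-7^{-1/2})\tau\ge1.24\tau$. Since $a>6/7$, we get $\Psi\ge ab\ge\tau\ge\tau t_0$.

Suppose next that $W^\gamma\ge1/7$. We have $\Psi=W^\gamma A+\tau t+b(a-\tau t)$. If $W\ge1$, the last term is nonnegative. If $W<1$, then $0\le b\le a$, and the last term is at least $b(b-\tau)\ge-\tau^2/4$. In both cases,

$$\Psi\ge\frac{\kappa t_1^2}7+\tau t-\frac{\tau^2}4\ge\tau(t_1+t)-\frac{7\tau^2}{4\kappa}-\frac{\tau^2}4\ge\tau t_0-\frac{2\tau^2}\kappa .$$

This proves (17). Hence $K(\theta)=\exp\{-\tau\mathrm{TV}(\theta)+2\tau^2/\kappa\}$ is also allowed in Theorem 1.

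Now evaluate both suprema at $\hat\theta$, where $\ell_\tau=\ell+\tau n\Gamma\le\beta L+\tau n\Gamma$. We obtain

$$E\exp\{\beta nd_{\lambda,\tau}(\hat\theta)-\beta R-\tau n\Gamma\}\le1,$$

$$E\exp\{\tau n\mathrm{TV}(\hat\theta)-2n\tau^2/\kappa-\beta R-\tau n\Gamma\}\le1 .$$

Jensen's inequality gives (9) and (10). Markov's inequality gives their versions in probability. $\square$

### F. Proof of Theorem 4

Take $\tau=\gamma=1/2$ and $F(x,y,g):=e^{-\eta\rho(x,y,g)}$. If $cq\le g$, then $\rho(x,y,g)-\rho(x,y,q)\le\mathrm{TV}(g,q)\le1-c$. Since $e^{-\eta(1-c)}\ge c^\eta\ge c^{1/2}$, condition (4) holds.

Put $s:=1-e^{-\eta}$ and $\bar\rho(x,g):=E[\rho(x,y,g)\,|\,x]$. Convexity of the exponential gives $A\ge s\bar\rho(x,g(\cdot|x))$. Since $s\le1/2$, it follows that

$$A+t/2\ge s\bar\rho(x,p_\theta(\cdot|x))=:\omega .$$

We have $\omega\le s$ and $\eta-\eta^2/2\le s\le\eta$. Hence (15) gives

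$$E\Psi\ge(s-s^2/4)\,\mathrm{err}(\theta)\ge\eta(1-3\eta/4)\,\mathrm{err}(\theta).$$

Theorem 1 therefore applies with

$$\log\Pi_\theta=\eta n\{(1-3\eta/4)\mathrm{err}(\theta)-\widehat{\mathrm{err}}(\theta)\}. \tag{18}$$

Markov's inequality completes the proof. $\square$

### G. Proof of Corollary 5

The integrand $h-h^2/(4\tau)$ is nonnegative. By Lemma 3, $K(\theta)=e^{-\alpha\beta d_{\lambda,\tau}(\theta)}$ therefore bounds the admissible values of the likelihood score under every covariate law that is at least $\alpha q_0$.

In (14), draw $u_k$ from the conditional law of $x_k$ given $x_{-k}$. When the other variables are fixed in the step $I_k\le I_{k-1}$, this is exactly the law of $x_k$. So Lemma 2 applies with this law, and again $I_n\le I_0\le1$.

Jensen's inequality in (14) gives, by induction, $w^{(k)}_\theta\ge\exp(-T_k\cdots T_1\ell)$. This proves the analogue of (8), and (9) follows as before. $\square$

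### H. Proof of Theorem 6

Fix $k$, write $C:=C_k$, and take all suprema over $\Theta_k$. Define $C'$ like $C$, with $2v$ in place of $v$. Then $\ell'(\theta|x^n):=2v(\theta)+C'(x^n)$ is Kraft valid on $\Theta_k$.

For any index set $I$, integrating out the labels outside $I$ gives

$$\int\sup_\theta e^{-v(\theta)}\prod_{i\in I}p_\theta(y_i|x_i)\,dy_I\le e^{C(x^n)}. \tag{19}$$

For the resampled design $z^n$,

$$\sup_\theta e^{-2v(\theta)}p_\theta(y^n|z^n)\le\Big(\sup_\theta e^{-v(\theta)}\prod_{i\notin J}p_\theta(y_i|x_i)\Big)\Big(\sup_\theta e^{-v(\theta)}\prod_{i\in J}p_\theta(y_i|u_i)\Big).$$

By (19), $C'(z^n)\le C(x^n)+C(u^n)$ for every $J$. Put $Z:=Ee^{-C(x^n)}$. This is finite, because $C\ge-v(\theta)$ for any $\theta\in\Theta_k$. We conclude that

$$e^{-(\ell')^\circ_\tau(\theta|x^n)}\ge Z\,e^{-2v(\theta)-C(x^n)} .$$

The Cauchy–Schwarz inequality and Theorem 1 now give

$$\Big(E\Big[e^{-C}\sup_\theta\Pi_\theta^{1/2}e^{-v(\theta)}\Big]\Big)^2\le Z\cdot E\Big[e^{-C}\sup_\theta\Pi_\theta e^{-2v(\theta)}\Big]\le1 .$$

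Take square roots, multiply by $e^{-r_k}$, and sum over $k$. This proves (13).

For the likelihood score, (13) shows that every estimator $\hat\theta$ satisfies

$$E\exp\Big\{\frac\beta2\Big(nd_{\lambda,\tau}(\hat\theta)-\log\frac{p_*(y^n|x^n)}{p_{\hat\theta}(y^n|x^n)}-\frac2\beta\ell(\hat\theta|x^n)\Big)\Big\}\le1. \tag{20}$$

Part (i) follows from the inequalities of Jensen and Markov.

For (ii), we may assume $ER<\infty$. Write $\hat\ell:=\ell(\hat\theta|x^n)$. Kraft validity gives $Ee^{-R+(\mu-1)\hat\ell}\le1$, so $(\mu-1)E\hat\ell\le ER$. Apply (20) and (6) with $\beta=\tau=1/2$ to get

$$\frac n4E\,H^2(\hat\theta)\le ER+(4-\mu)E\hat\ell\le\frac{3\,ER}{\mu-1}.$$

Part (iii) follows from (13), (18) and Markov's inequality. $\square$

### I. Proof of Corollary 7

We first show that

$$\ell(\theta|x^n):=\sqrt{2Mn\log4m}\,\|\theta\|_{w,1}+\log2$$

is Kraft valid. We use the random rounding technique of [3], [4]. Columns with $w_j=0$ play no role and can be dropped.

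Put $\Delta:=\sqrt{2\log(4m)/(Mn)}$. Round each $\theta_j$ independently and without bias to an adjacent point $\tilde\theta_j$ of $(\Delta/w_j)\mathbb Z$. Then $E|\tilde\theta_j|=|\theta_j|$ and $\mathrm{Var}(\tilde\theta_j)\le\Delta|\theta_j|/w_j$.

Give a lattice point the codelength $\tilde\ell(\tilde\theta):=\|\tilde\theta\|_{w,1}\log(4m)/\Delta+\log2$. At most $(2m)^k$ integer vectors have $\ell_1$ norm $k$, so $\sum e^{-\tilde\ell}\le1$. For every $y^n$, Taylor's theorem gives

$$E\big[-\log p_{\tilde\theta}(y^n|x^n)+\tilde\ell(\tilde\theta)\big]\le-\log p_\theta(y^n|x^n)+\Big(\frac{Mn\Delta}2+\frac{\log4m}\Delta\Big)\|\theta\|_{w,1}+\log2 .$$

The right side equals $-\log p_\theta(y^n|x^n)+\ell(\theta|x^n)$. Hence $\sup_\theta p_\theta e^{-\ell}\le\sum_{\tilde\theta}p_{\tilde\theta}e^{-\tilde\ell}$, which proves Kraft validity.

Let $\Sigma_{jj}:=Ex_{1j}^2$. By concavity, the mean of the resampled $w_j$ is at most $\sqrt{\gamma w_j^2+\tau\Sigma_{jj}}$. On the event that $w_j^2\ge\Sigma_{jj}/2$ for all $j$, this is at most $\sqrt{1+\tau}\,w_j$, so $\ell_\tau\le\beta L$ for all $\theta$. By (8), the probability that this event occurs and the asserted bound fails is at most $\delta$.

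Finally, let $\Sigma_{jj}>0$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives

$$Ee^{-sx_{1j}^2/\Sigma_{jj}}\le e^{-s+Bs^2/2}\qquad(s\ge0).$$

Chernoff's bound with $s=1/(2B)$ yields $\Pr(w_j^2<\Sigma_{jj}/2)\le e^{-n/(8B)}$. A union bound over $j$ completes the proof. $\square$

## VI. Conclusion

BC theory extends to every design-dependent penalty that satisfies a strengthened Kraft inequality over the labels. The independence condition is replaced by a single term, the increase of the penalty under partial resampling of the covariates. The underlying inequality is optimal, and its extremal codes memorize the design. For stochastic complexity, a constant factor in the penalty absorbs this term for every covariate distribution.

The results have two limitations. The general bounds concern a clipped divergence, and Remark 3 shows that the exponential inequality fails for the Rényi divergence itself. The resampling cost also depends on the covariate distribution, although it can be estimated from unlabeled data. We do not know whether the factor two in Theorem 6 is necessary.
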